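# Extremes of multivariate scale mixtures: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferreira and Ferreira computed the multivariate extremal index of a stationary Pareto-type sequence multiplied by an independent stationary sequence of nonnegative factors. We give a short, self-contained proof of their formula. The factors are not identically zero and have moments beyond the tail indices, the joint tail limits of the original sequence exist, and the product is strong-mixing and satisfies the local condition $\mathtt D^{(k)}$. The blocks in that condition must, as usual, be compatible with the mixing rate, and we show that the formula can fail otherwise. The proof rests on two elementary inequalities. One compares exceedances of nested levels. The other shows that the error in the exponential approximation for the maximum is almost subadditive in the sample size.

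**Keywords:** extremal index, random scaling, strong mixing, tail copula

## 1 Introduction

Heavy-tailed variables multiplied by random factors describe insurance losses with a common cause (Lescourret and Robert [10] 2006) and records with missing values (Weissman and Cohen [17] 1995). They also provide flexible models of tail dependence (Li [11] 2009).

Ferreira and Ferreira ([7], 2013) studied the general model $X_{nj}=Y_{nj}T_{nj}$, $n\ge1$, $j=1,\dots,d$, in which

* (a) $\mathbf Y=\{\mathbf Y_n\}$ is stationary with Pareto-type margins: there are $\beta_j>0$ such that $P(zY_{1j}>u)/P(Y_{1j}>u)\to z^{\beta_j}$ as $u\to\infty$, for every $z>0$;
* (b) $\mathbf T=\{\mathbf T_n\}$ is stationary, nonnegative and independent of $\mathbf Y$, with $E(T_{1j}^{\epsilon_j})<\infty$ for some $\epsilon_j>\beta_j$, and $r_j=E(T_{1j}^{\beta_j})>0$.

Their main result ([7], Corollary 3.6) gives the limit law of the componentwise maxima of $\mathbf X$ and its multivariate extremal index (Nandagopalan [12] 1994). It assumes that $\mathbf X$ is strong-mixing and satisfies $\mathtt D^{(k)}$, and that the joint tail limits of $(\mathbf Y_1,\dots,\mathbf Y_k)$ exist. We reprove it as Theorem 3.2.

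Two restrictions that are not written in [7] are needed. The block lengths in $\mathtt D^{(k)}$ must be compatible with the mixing rate, as in the results quoted there. Also, the particular form of $\mathtt D^{(k)}$ displayed in [7] must be taken with $k\ge2$. The statement is false if either restriction is dropped.

The proof in [7] obtains the marginal tails from Potter's bounds, relates the quantiles of $\mathbf X$ and $\mathbf Y$ through de Bruijn conjugates, and conditions on the factors. For the maxima it quotes Chernick *et al.* ([5], 1991) and Ferreira ([6], 1994). That theory rests on the block factorization of Leadbetter ([9], 1983) and the runs formula of O'Brien ([13], 1987). The usual proof of the runs formula factorizes at two different block lengths; see Soja-Kukieła ([16], 2018, Theorem 3.1).

Another route to the joint tails is the multivariate Breiman lemma (Basrak *et al.* [2] 2002; Basrak and Segers [3] 2009, Lemmas 5.1 and 5.2). It requires a common tail index and vague convergence, and the passage to maxima still has to be made afterwards.

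Here both parts are proved directly. We compare probabilities of exceedance, which removes the need for conjugate functions, standardized margins and limit measures. For the maxima we use a single block length and bypass the runs formula. No theorem of extreme value theory or of regular variation is assumed.

The ingredients have precedents. The first assertion of Proposition 2.1 is the lemma of Breiman ([4], 1965), and the bound in its proof is a weak form of Potter's. Inequality (2) is the argument behind the Lipschitz property of tail copulas (Schmidt and Stadtmüller [14] 2006). Separating blocks by a gap is classical [9], and the telescoping over runs appears in [13]. Proposition 3.1 is close in method to Abadi and Saussol ([1], 2011), who derive exponential hitting laws from approximate multiplicativity under strong mixing. Related finite-sample bounds are due to Segers ([15], 2006) and Freitas *et al.* ([8], 2015). Our contribution is the reduction of the whole theorem to the short arguments below.

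We treat finite patterns of exceedances and the max-domain of attraction (Section 2), the extremal index (Section 3) and tail dependence (Section 4). Two examples, which also justify the restrictions above, close the paper (Section 5).

## 2 Preliminary results and max-domain of attraction

Assumptions (a) and (b) hold throughout. Operations on vectors are componentwise, and $a/0=\infty$ for $a>0$. For a random variable $V$, put $U_V(t)=\inf\{v:P(V>v)\le1/t\}$ and $U_V(\infty)=\infty$. We write $\mathbf U_{\mathbf X}$ and $\mathbf U_{\mathbf Y}$ for the vectors of marginal quantile functions.

Levels $v_n\le\infty$ are *normalized for $V$ with rate* $x\in[0,\infty)$ if $nP(V>v_n)\to x$. In this section $n$ may tend to infinity through the integers or through the reals.

If $V$ is of Pareto type with index $\beta$, then $v_n=U_V(n/x)$ is normalized with rate $x$. This is trivial for $x=0$. For $x>0$ we have $v_n\to\infty$ and, for $0<c<1$,
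$$P(V>v_n)\le x/n\le P(V>cv_n)\sim c^{-\beta}P(V>v_n),$$
so it suffices to let $c\uparrow1$.

**Proposition 2.1** *We have $P(X_{1j}>u)\sim r_jP(Y_{1j}>u)$ as $u\to\infty$; in particular, $X_{1j}$ is of Pareto type. If $u_n$ is normalized for $X_{1j}$ with rate $\tau$, then there is a constant $C$ such that*
$$nP(zY_{1j}>u_n)\to \tau z^{\beta_j}/r_j,\qquad nP(zY_{1j}>u_n)\le C(1+z^{\epsilon_j})\tag{1}$$
*for all $z\ge0$, the bound holding for all $n$ beyond a value independent of $z$.*

**Proof** Drop the indices and write $\bar F(y)=P(Y>y)$. Since $\beta<\epsilon$, there is $y_0>0$ such that $\bar F(y/2)\le2^\epsilon\bar F(y)$ for $y\ge y_0$. The function $H(y)=\bar F(y\vee y_0)$ then satisfies $H(y/2)\le2^\epsilon H(y)$ and $\bar F(y)\le H(y)/\bar F(y_0)$ for *all* $y>0$.

Given $z$, choose an integer $m\ge0$ with $z\le2^m\le2(1\vee z)$. For $u\ge y_0$,
$$P(zY>u)\le\frac{H(u/2^m)}{\bar F(y_0)}\le\frac{2^\epsilon(1+z^\epsilon)}{\bar F(y_0)}\,\bar F(u).$$
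Thus $P(zY>u)/\bar F(u)\to z^\beta$, with a bound that is integrable under the law of $T$. Integrating gives the first assertion. It follows that $u_n\to\infty$ and $n\bar F(u_n)\to\tau/r$, and the same limit and bound now give (1). Infinite levels contribute zero throughout. $\square$

Let $S$ be a finite set of pairs $(i,j)$, and let $\phi:\{0,1\}^S\to\{0,1\}$ satisfy $\phi(\mathbf 0)=0$. For an array $\mathbf V$ and levels $\mathbf v=(v_{ij})$, we call the event
$$\mathcal E_{\mathbf V}(\mathbf v)=\big\{\phi\big((\mathbf 1_{\{V_{ij}>v_{ij}\}})_{(i,j)\in S}\big)=1\big\}$$
a *pattern*. Unions and intersections of exceedances are examples.

A change of levels can alter the pattern only if it alters one of the indicators. Since the events $\{V_{ij}>v_{ij}\}$ and $\{V_{ij}>w_{ij}\}$ are nested, we obtain
$$|P(\mathcal E_{\mathbf V}(\mathbf v))-P(\mathcal E_{\mathbf V}(\mathbf w))|\le\sum_{(i,j)\in S}|P(V_{ij}>v_{ij})-P(V_{ij}>w_{ij})|.\tag{2}$$

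From now on, $\mathbf u_n=(u_{n1},\dots,u_{nd})$ denotes normalized levels for the margins of $\mathbf X$, with rates $\boldsymbol\tau\in[0,\infty)^d$ and used at every time $i$. We put
$$\xi_{ij}=\tau_jT_{ij}^{\beta_j}/r_j.$$

**Proposition 2.2** *Suppose that*
$$\Lambda(\mathbf x)=\lim_{n\to\infty}nP\big(\mathcal E_{\mathbf Y}\big((U_{Y_j}(n/x_{ij}))_{(i,j)\in S}\big)\big)$$
*exists for all $\mathbf x\in[0,\infty)^S$. Then $nP(\mathcal E_{\mathbf X}(\mathbf u_n))\to E(\Lambda(\boldsymbol\xi))<\infty$.*

**Proof** Given $(T_{ij})_{(i,j)\in S}=\mathbf z$, the pattern has probability $P(\mathcal E_{\mathbf Y}((u_{nj}/z_{ij})))$ for large $n$. Put $x_{ij}=\tau_jz_{ij}^{\beta_j}/r_j$. By (1), the levels $u_{nj}/z_{ij}$ are normalized for $Y_{ij}$ with rate $x_{ij}$, as are the levels $U_{Y_j}(n/x_{ij})$. By (2), $n$ times the conditional probability therefore tends to $\Lambda(\mathbf x)$.

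The pattern requires at least one exceedance, so (1) also bounds this quantity by $C\sum_S(1+z_{ij}^{\epsilon_j})$. Dominated convergence completes the proof. $\square$

**Corollary 2.3** ([7], Proposition 2.4) *Suppose that $P(\mathbf Y_1\le\mathbf U_{\mathbf Y}(n\mathbf x))^n\to G_{\mathbf Y}(\mathbf x)$ on $(0,\infty)^d$, and extend $G_{\mathbf Y}$ by continuity to infinite arguments. Then, on $(0,\infty)^d$,*
$$P(\mathbf X_1\le\mathbf U_{\mathbf X}(n\mathbf x))^n\to\exp\big\{-E\big(-\log G_{\mathbf Y}(\mathbf r\mathbf x/\mathbf T_1^{\boldsymbol\beta})\big)\big\}.$$

**Proof** The hypothesis says that $nP(\mathbf Y_1\not\le\mathbf U_{\mathbf Y}(n/\mathbf x))\to-\log G_{\mathbf Y}(1/\mathbf x)$ on $(0,\infty)^d$. By (2), this extends to $[0,\infty)^d$. Apply Proposition 2.2 to the union of the $d$ exceedances at time 1, with $\boldsymbol\tau=1/\mathbf x$. $\square$

## 3 The multivariate extremal index

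Let $\mathbf M_n$ be the componentwise maximum of $\mathbf X_1,\dots,\mathbf X_n$. Let $\alpha(\ell)$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over all $a$, all $B\in\sigma(\mathbf X_i:i\le a)$ and all $B'\in\sigma(\mathbf X_i:i\ge a+\ell)$. Strong mixing means that $\alpha(\ell)\to0$.

For a fixed vector of levels $\mathbf u$, write
$$A_i=\{\mathbf X_i\not\le\mathbf u\},\qquad\pi=P(A_1),\qquad p_m=P(\mathbf M_m\le\mathbf u),\qquad q_m=p_{m-1}-p_m,$$
with $p_0=1$. By stationarity, $q_m$ can be read in two ways:
$$q_m=P(A_1^c\cap\dots\cap A_{m-1}^c\cap A_m)=P(A_1\cap A_2^c\cap\dots\cap A_m^c).\tag{3}$$
The second shows that $\pi=q_1\ge q_2\ge\dots\ge0$.

**Proposition 3.1** *For all positive integers $n$, $\ell$ and $k\le b$,*
$$|p_n-e^{-nq_k}|\le b\pi+n(q_k-q_b)+\frac nb\big(\alpha(\ell)+(\ell+k)\pi+b^2\pi^2\big).\tag{4}$$

**Proof** Put $\Delta_m=|p_m-e^{-mq_k}|$. For $a\ge0$, let $B$ be the event that there is no exceedance at times $1,\dots,a$, and $B'$ the same event for times $a+\ell+1,\dots,a+\ell+b$.

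Both $P(B\cap B')$ and $p_{a+b}$ lie in $[p_{a+b+\ell},\,p_{a+b+\ell}+\ell\pi]$, because each omits $\ell$ of the $a+b+\ell$ constraints. Hence $|p_{a+b}-p_ap_b|\le\alpha(\ell)+\ell\pi$. The exponential is exactly multiplicative, and all factors lie in $[0,1]$, so
$$\Delta_{a+b}\le\Delta_a+\Delta_b+\alpha(\ell)+\ell\pi.\tag{5}$$

For $a<b$, both $p_a$ and $e^{-aq_k}$ lie in $[1-b\pi,1]$, so $\Delta_a\le b\pi$. Starting from the remainder of $n$ modulo $b$ and applying (5) repeatedly, we get
$$\Delta_n\le b\pi+\frac nb\big(\Delta_b+\alpha(\ell)+\ell\pi\big).$$

Finally, $1-p_b=q_1+\dots+q_b$. Each term differs from $q_k$ by at most $\pi$ if its index is below $k$, and by at most $q_k-q_b$ otherwise. Since $|e^{-x}-1+x|\le x^2$ for $x\ge0$,
$$\Delta_b\le k\pi+b(q_k-q_b)+b^2\pi^2.\qquad\square$$

Now take $\mathbf u=\mathbf u_n$ and fix $k\ge1$. Let $b_n=[n/k_n]$, where, as usual for the local dependence conditions of [5],
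$$k_n\to\infty,\qquad k_n\alpha(\ell_n)\to0,\qquad k_n\ell_n/n\to0\quad\text{for some integers }\ell_n\ge1.\tag{6}$$
Under strong mixing, (6) holds whenever $k_n$ grows slowly enough, for instance with $\ell_n=\lceil\sqrt n\,\rceil$. The text of [7] mentions only $k_n\to\infty$ and $n/k_n\to\infty$. Example 2 shows that having the local condition for one such sequence does not suffice.

Condition $\mathtt D^{(k)}(\mathbf u_n)$ requires that, for some $k_n$ satisfying (6),
$$n(q_k-q_{b_n})=nP\Big(A_1\cap A_2^c\cap\dots\cap A_k^c\cap\bigcup_{k<i\le b_n}A_i\Big)\to0.\tag{7}$$
The version assumed in [7] is
$$n\sum_{i=k}^{b_n}P(A_1\cap A_i^c\cap A_{i+1})\to0.\tag{8}$$
For $k\ge2$, splitting the event in (7) according to the first exceedance after time $k$ shows that (8) implies (7). For $k=1$, the sum in (8) is the same as for $k=2$, and it does not yield the formula with $k=1$ (Example 1). We assume only (7).

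The tail hypothesis is the existence of the limits
$$\Lambda_I(\mathbf x)=\lim_{t\to\infty}tP\Big(\bigcap_{i\in I}\{\mathbf Y_i\not\le\mathbf U_{\mathbf Y}(t/\mathbf x_i)\}\Big),\qquad\emptyset\ne I\subset\{1,\dots,k\},\quad\mathbf x_i\in[0,\infty)^d.\tag{9}$$
Up to a shift of time, these are exactly the functions that occur in the statement of [7]. They are homogeneous of degree one, as rescaling $t$ shows.

We write $\Lambda_I^{(j)}$ for $\Lambda_I$ with the arguments of all components other than $j$ set to zero. We also write $\lambda_J$ for the upper tail copula of $(Y_{1j})_{j\in J}$:
$$\lambda_J(\mathbf x)=\lim_{t\to\infty}tP\big(Y_{1j}>U_{Y_j}(t/x_j)\text{ for all }j\in J\big).$$
It exists by inclusion–exclusion, since $\Lambda_{\{1\}}$ with some zero arguments gives the limit for the union over any set of components.

For $\boldsymbol\tau\neq\mathbf 0$, the extremal index $\theta_{\mathbf X}(\boldsymbol\tau)$ is the ratio of $\log\lim P(\mathbf M_n\le\mathbf u_n)$ to $\log\lim P(\mathbf X_1\le\mathbf u_n)^n$.

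**Theorem 3.2** ([7], Corollary 3.6) *Assume (a), (b) and (9), and let $\mathbf X$ be strong-mixing. Suppose that, for each $\boldsymbol\tau\in(0,\infty)^d$, condition (7) holds for some normalized levels with rates $\boldsymbol\tau$ and some $k_n$ satisfying (6). Then, for all normalized levels with rates $\boldsymbol\tau\in[0,\infty)^d$,*
$$P(\mathbf M_n\le\mathbf u_n)\to e^{-\gamma(\boldsymbol\tau)},\qquad\gamma(\boldsymbol\tau)=E\Big(\sum_{I\subset\{1,\dots,k-1\}}(-1)^{|I|}\Lambda_{I\cup\{k\}}(\boldsymbol\xi)\Big).\tag{10}$$
*In particular, $P(\mathbf M_n\le\mathbf U_{\mathbf X}(n\mathbf x))\to e^{-\gamma(1/\mathbf x)}$ on $(0,\infty)^d$. For $\boldsymbol\tau\ne\mathbf 0$,*
$$\theta_{\mathbf X}(\boldsymbol\tau)=1-\frac{E\Big(\sum_{\emptyset\ne I\subset\{1,\dots,k-1\}}(-1)^{|I|+1}\Lambda_{I\cup\{k\}}(\boldsymbol\xi)\Big)}{E\Big(\sum_{\emptyset\ne J\subset\{1,\dots,d\}}(-1)^{|J|+1}\lambda_J(\boldsymbol\xi_1)\Big)},\tag{11}$$
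*and the marginal extremal indices are*
$$\theta_{X_j}=1-\frac1{r_j}E\Big(\sum_{\emptyset\ne I\subset\{1,\dots,k-1\}}(-1)^{|I|+1}\Lambda^{(j)}_{I\cup\{k\}}\big(T_{1j}^{\beta_j},\dots,T_{kj}^{\beta_j}\big)\Big).\tag{12}$$

**Proof** For any normalized levels, the first reading in (3) and Proposition 2.2 give
$$nq_k=\sum_{I\subset\{1,\dots,k-1\}}(-1)^{|I|}\,nP\Big(\bigcap_{i\in I\cup\{k\}}A_i\Big)\to\gamma(\boldsymbol\tau).$$

Suppose first that the levels satisfy (7). By (6), $b_n\to\infty$, so we may apply (4) with $b=b_n$ and $\ell=\ell_n$. Since $\pi=O(1/n)$,
$$|p_n-e^{-nq_k}|\le n(q_k-q_{b_n})+O\big(1/k_n+k_n\alpha(\ell_n)+k_n\ell_n/n\big)\to0.$$

For arbitrary normalized levels, compare with levels that satisfy (7) and have rates $\tau_j+s$, where $s>0$. By (2), this changes $p_n$ by at most $ds+o(1)$ and $nq_k$ by at most $kds+o(1)$. Letting $s\downarrow0$, we again have $p_n-e^{-nq_k}\to0$. This proves (10).

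Next, Proposition 2.2 gives $n\pi\to\gamma_0:=E(\Lambda_{\{1\}}(\boldsymbol\xi))\ge\max_j\tau_j$. Hence $P(\mathbf X_1\le\mathbf u_n)^n\to e^{-\gamma_0}$ and $\theta_{\mathbf X}=\gamma/\gamma_0$. By stationarity, $\gamma_0$ is the term $I=\emptyset$ in (10). By inclusion–exclusion, it is also the denominator in (11). This proves (11).

For (12), take $\boldsymbol\tau$ to be the $j$th unit vector, with the other levels infinite. Then $\gamma_0=1$, and homogeneity takes out the factor $1/r_j$. $\square$

**Remark 3.3** Proposition 3.1 uses mixing only for the events $B$ and $B'$ in its proof. The coefficient of Leadbetter's condition $\mathtt D(\mathbf u_n)$ can therefore replace $\alpha(\ell_n)$ in (6). To keep all indices at most $n$, apply (4) at $n-\ell_n$, which changes each of $p_n$ and $e^{-nq_k}$ by at most $\ell_n\pi\to0$.

## 4 Tail dependence

Propositions 2.2 and 4.1 of [7] are the case of Proposition 2.2 above in which the pattern is an intersection. Whenever the corresponding upper tail copula of $\mathbf Y$ exists, we obtain
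$$\Lambda_{\mathbf X}(\mathbf x)=E\big(\Lambda_{\mathbf Y}(\mathbf x\mathbf T_1^{\boldsymbol\beta}/\mathbf r)\big),\qquad\lambda_X^{(m,s)}=E\Big(\Lambda_{(Y_{1,1},Y_{1+m,1+s})}\Big(\frac{T_{1,1}^{\beta_1}}{r_1},\frac{T_{1+m,1+s}^{\beta_{1+s}}}{r_{1+s}}\Big)\Big).$$
Here $\Lambda_{\mathbf X}$ and $\Lambda_{\mathbf Y}$ are the upper tail copulas of $\mathbf X_1$ and $\mathbf Y_1$, and an infinite $x_j$ means that component $j$ is omitted. The number $\lambda_X^{(m,s)}$ is the tail dependence coefficient of $(X_{1,1},X_{1+m,1+s})$. Neither formula needs mixing.

We also recover the observation of [7] that, within the setting of the theorem, dependence among the factors cannot by itself create clusters.

**Corollary 4.1** *Under the hypotheses of Theorem 3.2, suppose that*
$$tP\big(Y_{1j}>U_{Y_j}(t),\,Y_{il}>U_{Y_l}(t)\big)\to0$$
*for $2\le i\le k$ and all $j,l$. Then $\theta_{\mathbf X}\equiv1$.*

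**Proof** Let $|I|\ge2$. Increase all arguments of $\Lambda_I$ to a common positive value and retain two of the times in $I$. Stationarity and a union bound over pairs of components give $\Lambda_I=0$. The numerator in (11) therefore vanishes. $\square$

## 5 Some particular cases

The first example revisits a model from [7] and explains why (8) needs $k\ge2$. The second explains the role of (6).

**Example 1** (Moving maxima with a common factor) Let $\{W_n\}$ be i.i.d., positive and of Pareto type, and let $Y_{nj}=(W_n\vee W_{n+1})^{c_j}$ with $c_j>0$. Let $\{\mathbf T_n\}$ be i.i.d. and satisfy (b).

Then $\mathbf X$ is 1-dependent. With $k=2$, the left side of (8) is at most $nb_n\pi^2\to0$. Apart from an event of probability $O(t^{-2})$, exceedances at both times 1 and 2 in (9) come from $W_2$. Hence
$$\Lambda_{\{1\}}(\mathbf x)=\max_jx_{1j},\qquad\Lambda_{\{1,2\}}(\mathbf x)=\tfrac12\Big(\max_jx_{1j}\wedge\max_jx_{2j}\Big).$$
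Writing $R_i=\max_j\xi_{ij}$, we find
$$\theta_{\mathbf X}(\boldsymbol\tau)=1-\frac{E(R_1\wedge R_2)}{2E(R_1)}.$$
For Bernoulli($p$) factors with $0<p\le1$, this gives $\theta_{X_j}=1-p/2$. Condition (8) also holds with $k=1$, but (12) with $k=1$ would give the wrong value 1.

**Example 2** (Blocks that are too short) Take $d=1$ and $T_n\equiv1$. Let $\{W_s\}_{s\in\mathbb Z}$ be i.i.d. with $P(W_s>u)=1/u$ for $u\ge1$, and put $L_s=\lceil\sqrt{W_s}\,\rceil$, so that $E(L_s)<\infty$. Say that $s$ *visits* the times $s$ and $s+L_s$. Let $Y_t$ be the largest $W_s$ among the visitors of $t$.

For $u\ge1$, the events "$s$ visits $t$ and $W_s>u$" are independent over $s$, and their probabilities sum to $2/u$. Thus $Y_t$ is almost surely finite and $P(Y_t>u)\sim2/u$. The levels $u_n=2n/\tau$ are normalized with rate $\tau>0$.

The probability that some $s\le a$ visits a time $t\ge a+\ell$ is at most $\sum_{m\ge\ell}P(L_0\ge m)$. Outside this event, $(Y_t)_{t\ge a+\ell}$ coincides with a function of $(W_s)_{s>a}$, which is independent of $(Y_t)_{t\le a}$. Hence $\alpha(\ell)\le2\sum_{m\ge\ell}P(L_0\ge m)\to0$, and the sequence is strong-mixing.

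If $1\le h<\sqrt u$, no index $s$ with $W_s>u$ visits both $1$ and $1+h$. Summing over pairs of distinct visitors gives
$$P(Y_1>u,\,Y_{1+h}>u)\le4/u^2.$$
So $\Lambda_I=0$ for $|I|\ge2$, and (8) holds for every $k\ge2$ with $k_n=\lceil n^{3/4}\rceil$. This sequence satisfies $k_n\to\infty$ and $n/k_n\to\infty$, and formula (11) would give $\theta=1$.

However, the probability that some $s\le0$ with $W_s>u_n$ visits a positive time is at most $E(L_0\mathbf 1_{\{W_0>u_n\}})\to0$. Consequently,
$$P(M_n\le u_n)=(1-1/u_n)^n+o(1)\to e^{-\tau/2},$$
and the extremal index is $1/2$.
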